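\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bfx}{\mathbf{x}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\tot}[1]{\langle #1\rangle}
\newcommand{\prop}{\mathrm{prop}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{An Equilibrium Approach to Block Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bitcoin divides its block reward, in expectation, in proportion to hash
rates. Would some other rule make mining less concentrated? We study
this question for risk-neutral miners who have i.i.d.\ private costs
per hash, choose their hash rates simultaneously, and may use any
number of keys. We compare the proportional rule with \emph{every}
symmetric, nonnegative rule that pays out the whole reward. The
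competing rule need not be sybil-proof or collusion-proof, and it may
be tailored to the number of miners and to their cost distribution. We
prove that, in every symmetric Bayes--Nash equilibrium, its effective
number of miners (the inverse of the expected Herfindahl index) is at
most $9/2$ times that of the proportional rule, plus an absolute
constant. This holds for every cost distribution with compact support
in $(0,\infty)$, and the factor cannot be lowered below~$4$. Moreover,
up to errors of the order of the Herfindahl index, every miner earns at
least the profit, and holds at least half the share, that it would
under the proportional rule. The bound on the number of miners fails if
rewards can be withheld freely or if the equilibrium can be asymmetric.
\end{abstract}

\section{Introduction}\label{s:intro}

A proof-of-work blockchain can be trusted only if its hash power is
spread over many owners. The protocol cannot choose who mines, or how
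much. It can only offer block rewards and let the miners respond.
Bitcoin~\cite{Nak} offers each miner an expected reward equal to its
fraction of the total hash rate. Chen, Papadimitriou, and
Roughgarden~\cite{CPR} asked whether this \emph{proportional allocation
rule} is optimal, and in what sense. They answered with a uniqueness
theorem: no other nonnegative rule is symmetric, strongly
budget-balanced, sybil-proof, and collusion-proof. Leshno and
Strack~\cite{LS} independently reached a similar characterization.

Uniqueness leaves the question of optimality open. The axioms treat
hash rates as given, whereas miners choose them. Arnosti and
Weinberg~\cite{AW} showed that, under the proportional rule, modest
differences in cost then put most of the hash power in a few hands. A
designer might gladly give up an axiom or two to avoid this outcome.
\emph{Is the concentration caused by Bitcoin's rule, or would every
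rule suffer from it?} This paper answers the question in the standard
model of independent private costs.

\subsection{The Competitors of the Proportional Rule}\label{ss:comp}

We keep three of the properties from~\cite{CPR}: rewards are
nonnegative, keys are treated symmetrically, and the whole block reward
is paid out. We drop sybil-proofness and collusion-proofness. Creating
sybils is simply one of the things a miner can do, and miners may well
do it in equilibrium.

The resulting design space is large. A rule may be discontinuous, may
count keys, and may read messages attached to them. It may be built
with exact knowledge of the number of miners and of their cost
distribution, and so it may be able to tell for certain that someone
has created a sybil. The proportional rule uses none of this
information.

Earlier work does not say how much this freedom is worth. Li, Wang, and
Cartlidge~\cite{LWC} prove that, with commonly known values, the
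proportional rule has the lowest Herfindahl index among the sybil-proof
members of a two-parameter family of contests. Theirs is the closest
result to ours; it concerns a different information model and only that
family. Pan, Mazorra, Schlegel, and Mamageishvili~\cite{PMSM} show that
the second-price auction is the only symmetric, non-wasteful direct
mechanism that is truthful and sybil-proof in dominant strategies. They
also show that lotteries become possible once sybil-proofness is
required only in the Bayesian sense. Kwon et al.~\cite{Kwon} find
obstacles to full decentralization in a model of reinvested rewards,
and Garimidi, Neuder, and Roughgarden~\cite{GNR} analyze procurement
mechanisms designed to avoid a single winner.

\subsection{Our Results}\label{ss:results}

In our model, $n$ risk-neutral miners draw private per-unit costs
independently from a common distribution with compact support in
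$(0,\infty)$, and then choose their keys and hash rates simultaneously.
``Equilibrium'' means symmetric Bayes--Nash equilibrium. We measure
concentration by the expected Herfindahl index~$\kappa$, the expected
sum of the squared shares of the true miners (not of their keys). Its
inverse $N=1/\kappa$ is the \emph{effective number of miners}. Our main
result, Theorem~\ref{t:main}, holds for every such distribution, every
rule with the three properties above, and every equilibrium of that
rule.
\begin{enumerate}
\item[(1)] The proportional rule is within a constant factor of the
most decentralized rule:
\[
N\le \tfrac92\,N_{\prop}+O(1).
\]
\item[(2)] The proportional rule minimizes the profit of every miner,
up to an additive $O(\kappa)$ in the square root of the profit.
\item[(3)] Every miner holds at least half of the expected share that
it would hold under the proportional rule, minus $O(\kappa)$.
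\item[(4)] As $\kappa\to0$, the ratio of the total hash rates under the
two rules tends to~$1$ in probability.
\end{enumerate}
The hidden constants are absolute, and we have not optimized them.
Statements (2) and (3) are informative for large miners, those whose
share is well above~$\kappa$. As an illustration of~(1), if costs are
uniform on $[1,2]$, then no such rule supports more than $O(\sqrt n)$
effective miners, and the proportional rule supports $\Omega(\sqrt n)$.

Is some loss relative to the best rule unavoidable? It is:
\begin{enumerate}
\item[(5)] For some cost distributions, a tailored rule cuts the share
of a large miner almost in half. Hence the factor $1/2$ in~(3) is
tight, and the best factor in~(1) is between $4$ and $9/2$
(Theorem~\ref{t:tight}).
\end{enumerate}
We also examine rules that may withhold part of the reward.
\begin{enumerate}
\item[(6)] If at most an $\varepsilon$ fraction is ever withheld, the
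bounds on concentration, profits, and shares hold with an extra error
$O(\varepsilon)$ (Theorem~\ref{t:main}). If the total payout never
falls when keys are added, and a constant fraction of the reward is
paid in equilibrium, then (1) holds with a larger constant
(Theorem~\ref{t:mono}).
\end{enumerate}
In contrast, all $n$ miners can have equal shares if withholding is
unrestricted (Example~\ref{ex:burn}), or if costs are not too far apart
and the equilibrium may be asymmetric (Example~\ref{ex:seats}). We do
not treat correlated costs, nonlinear costs, or risk aversion, and our
measure concerns the owners of hash power rather than the pools they
join.

The proof starts from one deviation. A miner draws $k$ imaginary miners
from the cost distribution and submits the keys that each of them would
submit. The rule may notice that there are too many keys, but it cannot
tell which ones are imaginary, and it must pay someone. The deviator
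therefore collects $k/(n-1+k)$ in expectation. In this way every rule
offers a copy of the proportional rule as an outside option. That
bounds profits from below, but a rule might still pay its low-cost
miners to stay small. We show that the budget does not allow much of
this. Two further steps are needed: a truncation that handles rare and
very large miners, and a single-crossing argument that controls the
equilibrium of the proportional rule, which has no closed form in
general.\footnote{Copying rivals' bids under false names is a standard
step in impossibility proofs about sybils; see~\cite{PMSM}. Deviations
sampled from the rivals' equilibrium behavior are used by Feldman et
al.~\cite{FFGL}. Adding up one deviation per player is the smoothness
method~\cite{Rou}, applied here to concentration instead of welfare.}

\section{Model}\label{s:model}

\subsection{Allocation Rules}\label{ss:rules}

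A \emph{key} consists of a positive real hash rate and a message from
an arbitrary standard Borel space. A \emph{configuration} is a nonempty
finite tuple of keys. An \emph{allocation rule} $\bfx$ is a measurable
map that assigns a nonnegative expected reward to each key of each
configuration.\footnote{The rules of~\cite{CPR} have integer hash rates
and no messages. A message could be, for instance, the program that the
key will run once all hash rates have been fixed.} We use two axioms.
\begin{enumerate}
\item[A1.] \textbf{Symmetry}: Permuting the keys of a configuration
permutes their rewards in the same way.
\item[A2.] \textbf{$\varepsilon$-budget-balance}: In every
configuration, the sum of the rewards lies in $[1-\varepsilon,1]$.
\end{enumerate}
The cases $\varepsilon=0$ and $\varepsilon=1$ are the \emph{strong} and
\emph{weak} budget-balance of~\cite{CPR}. The \emph{proportional rule}
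ignores messages and gives each key its fraction of the total hash
rate.

\subsection{Equilibria and Concentration}\label{ss:eq}

There are $n\ge2$ miners. Their costs are drawn independently from a
distribution $F$ on an interval
$[c_{\min},c_{\max}]\subset(0,\infty)$. Each miner sees only its own
cost~$c$ and chooses an \emph{action}~$a$, which is a finite and
possibly empty tuple of keys. We write $h(a)$ for the total hash rate
of these keys. The rule is applied to the concatenation of all actions,
and nothing is paid if there are no keys. A miner's profit is the total
reward of its keys minus $c\,h(a)$.

Consider a distribution of pairs $(c,a)$ whose first marginal is~$F$.
Let $r(a)$ be the expected reward of action $a$ against $n-1$
independent draws from this distribution. For every $c>0$, let
\[
\pi(c)=\sup_a\,\bigl(r(a)-c\,h(a)\bigr).
\]
This function is nonincreasing and takes values in $[0,1]$. An action
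that attains the supremum is a \emph{best response at cost $c$}. The
distribution is an \emph{equilibrium} if, almost surely, $a$ is a best
response at cost~$c$. Thus equilibria are symmetric and may be mixed.

Fix an equilibrium. Let $h_1,\dots,h_n$ be the miners' hash rates, let
$H$ be their sum, and let $H'=H-h_1$. The \emph{concentration} of the
equilibrium is
\[
\kappa=\E\Bigl[\sum_{i=1}^n (h_i/H)^2\Bigr],
\]
where the sum is taken to be $1$ when $H=0$. We put $N=1/\kappa\in[1,n]$.
The \emph{expected share} of a miner with hash rate $h>0$ is
\[
s(h)=\E\Bigl[\frac{h}{h+H'}\Bigr],
\]
and $s(0)=0$. For a function $f$ of one miner's cost and action, we
write $\tot{f}=n\,\E[f]$ for its expected total over all miners. We
abbreviate $h(a)$ to $h$, and $\max\{t,0\}$ to $t_+$. Every constant
hidden in an $O(\cdot)$ is absolute. In particular, it does not depend
on $n$, $F$, the rule, or the equilibrium.

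\subsection{A Benchmark}\label{ss:bench}

We will often use the elementary identity
\begin{equation}\label{e:max}
\max_{t\ge0}\ \Bigl(\frac{At}{1+t}-Bt\Bigr)=\bigl(\sqrt A-\sqrt B\bigr)_+^2
\qquad(A,B>0).
\end{equation}
Suppose that a miner with cost $c$ faces the proportional rule and a
fixed rival hash rate $1/p$. Its best response is to take the share
\[
z_p(c)=\bigl(1-\sqrt{c/p}\,\bigr)_+,
\]
for a profit of $z_p(c)^2$. As $p$ grows, $\tot{z_p}$ rises
continuously from $0$ toward $n$, and it rises strictly once it is
positive. So there is a unique \emph{clearing price} $P$ with
$\tot{z_P}=1$. We write
\[
z=z_P\qquad\text{and}\qquad \kappa^*=\tot{z^2}.
\]
These quantities depend only on $n$ and $F$. Since $z$ vanishes for
$c\ge P$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:mass}
n\,\Pr[c<P]\ge 1/\kappa^*.
\end{equation}

\begin{example}[Uniform costs]\label{ex:unif}
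Let $F$ be uniform on $[1,2]$, let $n\to\infty$, and write
$P=1+\Delta$. Then $\Delta\to0$ and $z(c)\sim(P-c)/2$ for $1\le c<P$.
Hence $n\Delta^2/4\sim1$ and $\kappa^*\sim n\Delta^3/12\sim2/(3\sqrt n)$.
Theorem~\ref{t:prop} below shows that the proportional rule has
$N\ge(1.5-o(1))\sqrt n$. Theorem~\ref{t:all} shows that every
symmetric, strongly budget-balanced rule has $N\le(6.75+o(1))\sqrt n$.
\end{example}

\section{Near-Optimality of the Proportional Allocation Rule}\label{s:main}

\subsection{The Main Theorem}\label{ss:main}

The subscript ``prop'' refers to an equilibrium of the proportional
rule. We show in Section~\ref{ss:prop} that one exists, and that in
each one the optimal hash rate at every cost $c$ is unique. We write
$s_{\prop}(c)$ for the corresponding expected share.

\begin{theorem}[Near-Optimality among Rules with A1, A2]\label{t:main}
Fix $n$ and $F$, and let $\bfx$ be a symmetric,
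$\varepsilon$-budget-balanced allocation rule. Consider any equilibrium
of $\bfx$ and any equilibrium of the proportional rule, and put
$\eta=\kappa+\varepsilon$.
\begin{enumerate}
\item[(a)] $\kappa_{\prop}\le\frac92\kappa+O(\kappa^2+\varepsilon)$. In
particular, if $\varepsilon=0$ then $N\le\frac92N_{\prop}+O(1)$.
\item[(b)] $\sqrt{\pi(c)}\ge\sqrt{\pi_{\prop}(c)}-O(\eta)$ for every
$c>0$.
\item[(c)] $s(h(a))\ge\frac12s_{\prop}(c)-O(\eta)$ for every $c>0$ and
every best response $a$ at cost $c$.
\item[(d)] In both equilibria, $\E[\min\{1,(PH-1)^2\}]=O(\eta)$.
\end{enumerate}
\end{theorem}

We compare each of the two equilibria with the benchmark. The
proportional rule is essentially no more concentrated than the
benchmark (Theorem~\ref{t:prop}), and no rule is much less concentrated
(Theorem~\ref{t:all}).

\subsection{Estimating Shares}\label{ss:shares}

Both comparisons replace the random hash rate of a miner's rivals by a
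fixed number $T$. The mean of $H$ will not do, because it may be
dominated by rare miners with very low costs. We use a truncated mean.

\begin{lemma}[Share Estimates]\label{l:shares}
Consider an equilibrium with $n\,\Pr[h>0]>1$. There is a $T>0$ for
which $y=\min\{h/T,1\}$ satisfies $\tot y=1$. Put
\[
u=\frac{h}{h+T},\qquad \beta=n\,\Pr[h>T],\qquad v=\tot{y^2},\qquad
K=\tot{s(h)^2}.
\]
Then:
\begin{enumerate}
\item[(i)] $s(h)\ge(1-\beta)u$ for every $h\ge0$. Also
$\beta\le v\le30K$ and $\tot{u^2}\le K+O(K^2)$.
\item[(ii)] $\E[\min\{1,(H/T-1)^2\}]\le2v$.
\item[(iii)] $K+\Pr[H=0]\le\kappa\le K+O(K^2)$.
\item[(iv)] $\E[(h/(h+H'))^2]^{1/2}\le s(h)+O(K)$ for every fixed $h>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantity $\tot{\min\{h/T,1\}}$ is continuous in $T$. It tends to
$n\,\Pr[h>0]$ as $T\to0$ and to $0$ as $T\to\infty$, so $T$ exists.
From the definitions and Jensen's inequality,
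\[
\beta\le v\le1,\qquad v\ge\frac1n,\qquad
\frac y2\le\frac{y}{1+y}\le u\le y.
\]

Let $G$ be the event that $h_2,\dots,h_n\le T$. Then
$\Pr[G]=(1-\beta/n)^{n-1}\ge\max\{1-\beta,1/e\}$ and
$\E[H'\mid G]\le(n-1)\,\E[\min\{h,T\}]\le T$. Jensen's inequality,
conditioned on $G$, gives
\[
s(h)\ge\max\{1-\beta,1/e\}\cdot u.
\]
Therefore $v\le4\tot{u^2}\le4e^2K\le30K$. Also
$(1-\beta)^2\tot{u^2}\le K$, so $\tot{u^2}\le K+2v^2$. This proves~(i).

The sum $\sum_iy_i$ has mean $1$ and variance at most $v$. It equals
$H/T$ except with probability at most $\beta$. This proves~(ii).

The lower bound in (iii) is Jensen's inequality. The remaining claims
are trivial if $v>1/4$, since then $K>1/120$. So assume $v\le1/4$. The
sum $Y'=\sum_{i\ge2}y_i$ has mean $1-1/n\ge3/4$. Because
$e^{-t}\le1-t+t^2/2$ for $t\ge0$, we have
$\E[e^{-\theta Y'}]\le\exp(-3\theta/4+\theta^2v/2)$ for all $\theta>0$.
Markov's inequality with $\theta=1/(4v)$ gives
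\begin{equation}\label{e:tail}
\Pr[H'<T/2]\le\Pr[Y'<1/2]\le e^{-1/(32v)}=O(v^2).
\end{equation}
Let $D=\min\{1,|1-H'/T|\}$. Since $H'/T=Y'$ on $G$, we have
$\E[D^2]\le\beta+v+1/n^2\le3v$.

Fix $h>0$ and let $\sigma=h/(h+H')$. Then
\[
\sigma-u=u\cdot\frac{T-H'}{h+H'}.
\]
If $h+H'\ge T/2$, this is at most $2uD$ in absolute value, as one
checks separately for $H'\le T$ and $H'>T$. Otherwise it lies between
$0$ and $\sigma$. The variance of $\sigma$ is at most
$\E[(\sigma-u)^2]$, so
\begin{equation}\label{e:var}
\E[\sigma^2]\le s(h)^2+12vu^2+\E\bigl[\sigma^2\,\mathbf 1\{h+H'<T/2\}\bigr].
\end{equation}
Average \eqref{e:var} over $h$ and sum over the miners. Squared shares
add up to at most $1$, so the last terms contribute at most
$\Pr[0<H<T/2]$. Hence $\kappa\le K+12v^2+\Pr[H<T/2]$, and (iii) follows
from~\eqref{e:tail}. Finally, $u^2\le u\le e\,s(h)$. So \eqref{e:tail}
and \eqref{e:var} give $\E[\sigma^2]\le s(h)^2+O(v)s(h)+O(v^2)$, which
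implies~(iv).
\end{proof}

\subsection{Equilibria of the Proportional Rule}\label{ss:prop}

Under the proportional rule only a miner's total hash rate matters, and
the game is a Tullock contest~\cite{Tul}. Existence of equilibria in
such contests is well studied; see e.g.~\cite{Ewe}. We include a short
argument that covers every $F$ in our model.

\begin{theorem}[The Proportional Rule Meets the Benchmark]\label{t:prop}
The proportional rule has an equilibrium. In every equilibrium,
$\kappa_{\prop}\le\kappa^*+O((\kappa^*)^2)$, and for every $c>0$ the
optimal hash rate is unique and
\[
s_{\prop}(c)\le z(c)+\kappa^*,\qquad
\sqrt{\pi_{\prop}(c)}\le z(c)+O(\kappa^*).
\]
\end{theorem}

\begin{proof}
\emph{Existence.} For small $\theta>0$, restrict hash rates to
$I=[\theta,1/c_{\min}]$. The nonincreasing functions from
$[c_{\min},c_{\max}]$ to $I$ form a convex subset of $L^1(F)$, which is
compact by Helly's selection theorem. When the rivals use such a
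function, a miner's profit is strictly concave in its hash rate. Its
best response is therefore unique, nonincreasing in its cost, and
continuous in the rivals' function. Schauder's theorem gives a fixed
point $b_\theta$. By Helly's theorem again, $b_\theta$ converges
pointwise to some $b$ along a sequence $\theta\to0$.

Suppose that $Z=\{c:b(c)=0\}$ has probability $q>0$, and condition on a
miner's cost lying in $Z$. If all rivals' costs also lie in $Z$, its
expected reward under $b_\theta$ is $1/n$, by symmetry. Otherwise its
reward tends to~$0$. Its expected profit thus tends to $q^{n-1}/n$. A
fixed hash rate $h>0$ earns at least $q^{n-1}-c_{\max}h$ in the limit,
which is more if $h$ is small. This contradiction shows that $b>0$
almost surely. All profits now converge by dominated convergence, so
$b(c)$ is optimal in $(0,1/c_{\min}]$, and by continuity in
$[0,1/c_{\min}]$. Larger hash rates lose money, so $b$ is an
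equilibrium.

\emph{A monotonicity property.} Fix any equilibrium. If $\Pr[h=0]>0$,
then $\Pr[H'=0]>0$, so a tiny hash rate earns a positive profit and
$h=0$ is never a best response. Hence $h>0$ and $H'>0$ almost surely.
It follows that $s$ is continuous, increasing, and strictly concave on
$[0,\infty)$. So $s(h)-ch$ has a unique maximizer $b(c)$, which is
continuous and nonincreasing in $c$. For $h>0$,
\[
1-s(h)=\E\Bigl[\frac{H'}{h+H'}\Bigr],\qquad
s'(h)=\E\Bigl[\frac{H'}{(h+H')^2}\Bigr],\qquad
s''(h)=-2\,\E\Bigl[\frac{H'}{(h+H')^3}\Bigr].
\]
By Cauchy--Schwarz, $2(s')^2\le-s''\cdot(1-s)$. This says that
$s'/(1-s)^2$ is nonincreasing. Now define
\[
\psi(c)=\frac{c}{(1-s_{\prop}(c))^2}.
\]
Where $b(c)>0$ we have $c=s'(b(c))$, so $\psi$ is nondecreasing there.
Where $b(c)=0$ we have $\psi(c)=c$. Being continuous, $\psi$ is
nondecreasing on all of $(0,\infty)$.

\emph{Concentration.} If $\psi(c)\le P$ then $s_{\prop}(c)\le z(c)$,
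and if $\psi(c)>P$ then $s_{\prop}(c)\ge z(c)$. The first case holds on
an initial interval of costs, and $z+s_{\prop}$ is nonincreasing. So
there is a constant $\tau$ with
\[
(z-s_{\prop})(z+s_{\prop}-\tau)\ge0\qquad\text{at every cost.}
\]
Since $\tot z=\tot{s_{\prop}}=1$, taking totals gives
$\tot{s_{\prop}^2}\le\kappa^*$. Lemma~\ref{l:shares} therefore applies
with $K\le\kappa^*$, and part (iii) gives the bound on $\kappa_{\prop}$.

\emph{Shares and profits.} The function $s_{\prop}$ is nonincreasing
with total $1$, so \eqref{e:mass} gives $s_{\prop}(c)\le\kappa^*$ for
all $c\ge P$. For $c<P$, the inequality $\psi(c)\le\psi(P)$ gives
\[
1-s_{\prop}(c)\ge\sqrt{c/P}\,(1-s_{\prop}(P))\ge(1-z(c))(1-\kappa^*).
\]
In both cases $s_{\prop}(c)\le z(c)+\kappa^*$. If $b(c)=0$ the profit
is zero. If $b=b(c)>0$, it is\footnote{This is a Bayesian form of the
classical relation between profits and the Herfindahl index in Cournot
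competition~\cite{CW}.}
\[
\pi_{\prop}(c)=s(b)-b\,s'(b)=\E\bigl[(b/(b+H'))^2\bigr],
\]
and Lemma~\ref{l:shares}(iv) completes the proof.
\end{proof}

\subsection{A Lower Bound for All Rules}\label{ss:all}

\begin{theorem}[Lower Bounds for Rules with A1, A2]\label{t:all}
Consider any equilibrium of a symmetric, $\varepsilon$-budget-balanced
allocation rule, and put $\eta=\kappa+\varepsilon$.
\begin{enumerate}
\item[(a)] $\kappa^*\le\frac92\kappa+O(\kappa^2+\varepsilon)$.
\item[(b)] $\sqrt{\pi(c)}\ge z(c)-O(\eta)$ for every $c>0$.
\item[(c)] $s(h(a))\ge\frac12z(c)-O(\eta)$ for every $c>0$ and every
best response $a$ at cost $c$.
\item[(d)] $\E[\min\{1,(PH-1)^2\}]=O(\eta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
All four claims are trivial when $\eta$ exceeds a fixed positive
constant, so we assume that $\eta$ is sufficiently small. If
$n\,\Pr[h>0]\le1$, then $\kappa\ge\Pr[H=0]\ge(1-1/n)^n\ge1/4$. Hence
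Lemma~\ref{l:shares} applies, and we adopt its notation. It gives
\[
\beta\le v=O(\kappa),\qquad \tot{u^2}\le\kappa+O(\kappa^2),\qquad
p_0:=\Pr[H=0]=O(\kappa^2).
\]
In particular $\beta\le1/4$. Define
\[
\rho=(1-\varepsilon)\,\frac{1-\beta-p_0}{1-\beta}.
\]
Then $1/2\le\rho\le1$ and $1-\rho=O(\kappa^2+\varepsilon)$.

\medskip\noindent\emph{Step 1: Impersonating the population.} We claim
that for all $c>0$ and $t\ge0$,
\begin{equation}\label{e:dev}
\pi(c)\ge(1-\beta)\Bigl(\frac{\rho\,t}{1+t}-cTt\Bigr).
\end{equation}
Let $\gamma=\Pr[h\le T]=1-\beta/n$, and let $\nu$ be the equilibrium
distribution of actions conditioned on $h\le T$. Suppose that a miner
draws $k\ge1$ independent actions from $\nu$ and submits all of their
keys. Since $\tot y=1$, we have
$\tot{h\,\mathbf 1\{h\le T\}}=(1-\beta)T$. So the miner's expected hash
rate is $k(1-\beta)T/(n\gamma)$.

With probability $\gamma^{n-1}$, all of its rivals have hash rate at
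most $T$. Conditioned on this event, the configuration consists of
$n-1+k\ge n$ independent actions from $\nu$. They are all empty with
probability at most $p_0/\gamma^n$. Using $\gamma^n\ge1-\beta$, the
conditional expected total payout is at least
\begin{equation}\label{e:payout}
(1-\varepsilon)\Bigl(1-\frac{p_0}{\gamma^n}\Bigr)\ge
\frac{(1-\beta)\rho}{\gamma^n}.
\end{equation}
By symmetry, each of the $n-1+k$ actions receives an equal part of this
expectation. When the event fails, the miner's reward is nonnegative.
Therefore
\[
\pi(c)\ge\frac{1-\beta}{\gamma}\cdot\frac kn\cdot
\Bigl(\frac{\rho\,n}{n-1+k}-cT\Bigr).
\]
Take $k=\lfloor tn\rfloor+1$, so that $k/n\ge t$ and
$n/(n-1+k)\ge1/(1+t)$. This proves \eqref{e:dev} when its right side is
positive. Otherwise \eqref{e:dev} follows from $\pi(c)\ge0$.

\medskip\noindent\emph{Step 2: Adding up the deviations.} Put
\[
Q=\max\{P,\rho/T\},\qquad w=z_Q\ge z,\qquad \lambda=QT\ge\rho.
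\]
Note that $cT\ge\lambda(1-w)^2$, with equality wherever $w>0$. Applying
\eqref{e:dev} with $t=w/(1-w)$ gives
\[
\pi(c)\ge(1-\beta)\bigl((\rho-\lambda)w+\lambda w^2\bigr).
\]
By the choice of $Q$, either $\tot w=1$ or $\lambda=\rho$. In both
cases $(\rho-\lambda)\tot w=\rho-\lambda\le0$. Hence
\begin{equation}\label{e:low}
\tot\pi\ge\rho-\lambda+(1-\beta)\lambda\tot{w^2}.
\end{equation}
On the other hand, total profit is total reward minus total cost. Since
$\tot r\le1$, $h\ge Ty$, and $\tot y=1$,
\begin{equation}\label{e:up}
\tot\pi=\tot r-\tot{ch}\le1-\lambda\tot{y(1-w)^2}
=1-\lambda+\lambda\tot{y(2w-w^2)}.
\end{equation}
Combining \eqref{e:low} with \eqref{e:up} and dividing by
$\lambda\ge\rho$ gives
\begin{equation}\label{e:key}
(1-\beta)\tot{w^2}\le\tot{y(2w-w^2)}+\frac{1-\rho}{\rho}.
\end{equation}
For $y\in[0,1]$ we have $(1+y)^2\le1+3y$. Maximizing a quadratic in
$w$, we find
\[
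y(2w-w^2)-\frac{w^2}3\le\frac{3y^2}{1+3y}\le\frac{3y^2}{(1+y)^2}\le3u^2.
\]
So \eqref{e:key} implies
\begin{equation}\label{e:final}
\Bigl(\frac23-\beta\Bigr)\tot{w^2}\le3\tot{u^2}+\frac{1-\rho}{\rho}.
\end{equation}
Thus $\kappa^*\le\tot{w^2}\le\frac92\kappa+O(\kappa^2+\varepsilon)$,
which is~(a).

\medskip\noindent\emph{Step 3: The total hash rate.} By
Cauchy--Schwarz, $\tot{yw}\le\sqrt{v\tot{w^2}}=O(\eta)$. Inequality
\eqref{e:up} gives $0\le\tot\pi\le1-\lambda+2\lambda\tot{yw}$. Together
with $\lambda\ge\rho$, this shows that
\[
|\lambda-1|=O(\eta)\qquad\text{and}\qquad\tot\pi=O(\eta).
\]
Wherever $z>0$ we have $c<P$ and so $w\ge1-\sqrt{P/Q}$. Because
$\tot z=1$,
\begin{equation}\label{e:PQ}
0\le1-\sqrt{P/Q}\le\tot{wz}\le\tot{w^2}=O(\eta).
\end{equation}
Since $PT=\lambda P/Q$, we conclude that
\begin{equation}\label{e:PT}
|PT-1|=O(\eta).
\end{equation}
Part (d) follows from \eqref{e:PT} and Lemma~\ref{l:shares}(ii).

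\medskip\noindent\emph{Step 4: Individual miners.} Parts (b) and (c)
are trivial if $z(c)\le\eta$, so fix $c$ with $z=z(c)>\eta$. Then
$c=P(1-z)^2$. By \eqref{e:max}, \eqref{e:dev}, and \eqref{e:PT},
\[
\sqrt{\pi(c)}\ge\sqrt{1-\beta}\,\Bigl(\sqrt\rho-(1-z)\sqrt{PT}\Bigr)_+
\ge z-O(\eta).
\]
This is (b), and it implies $\pi(c)\ge z^2-O(\eta)z$.

A miner with cost $P$ earns much less. Indeed, $\pi$ is nonnegative and
nonincreasing, so \eqref{e:mass} gives
$\pi(P)\le\kappa^*\tot\pi=O(\eta^2)$. Yet such a miner could copy any
best response at cost $c$. If that best response has hash rate $h$,
then $\pi(P)\ge\pi(c)-(P-c)h$. Since $P-c=Pz(2-z)$ and $z>\eta$,
\[
Ph\ge\frac{z^2-O(\eta)z-O(\eta^2)}{z(2-z)}\ge\frac{z}{2-z}-O(\eta).
\]
By \eqref{e:PT}, the same lower bound holds for $h/T$. The map
$t\mapsto t/(1+t)$ is increasing and $1$-Lipschitz on $[0,\infty)$. It
sends $h/T$ to $u$ and $z/(2-z)$ to $z/2$. Hence $u\ge z/2-O(\eta)$,
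and (c) follows from $s(h)\ge(1-\beta)u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Theorem~\ref{t:all}(a) gives $\kappa^*=O(\eta)$. The bound on
$\kappa_{\prop}$ and parts (b) and (c) now follow by combining
Theorems~\ref{t:prop} and~\ref{t:all}. When $\varepsilon=0$, we have
$\kappa_{\prop}\le\frac92\kappa(1+C\kappa)$ for an absolute constant
$C$, and so $\frac92N_{\prop}\ge N/(1+C/N)\ge N-C$. For (d), apply
Theorem~\ref{t:all}(d) to both rules and use $\kappa_{\prop}=O(\eta)$.
\end{proof}

\section{Beyond the Proportional Rule: Gains and Their Limits}\label{s:beyond}

\subsection{A Rule That Halves Large Shares}\label{ss:tight}

Theorem~\ref{t:main} leaves room for a rule that concedes a low-cost
miner its profit but induces it to take only half of its share. Such
rules exist.

\begin{theorem}[Tightness]\label{t:tight}
Fix $\delta\in(0,1)$ and $\delta'\in(\delta/2,1/2)$. Let each miner's
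cost be $(1-\delta)^2$ with probability $n^{-3/2}$, and $1$ otherwise.
For all large $n$ there are a symmetric, strongly budget-balanced
allocation rule and an equilibrium of it such that, as $n\to\infty$, we
have $\kappa\to0$ and the expected share of a low-cost miner tends to
$\delta'$. Under the proportional rule that share tends to $\delta$,
and $\liminf\kappa_{\prop}/\kappa\ge(\delta/\delta')^2$.
\end{theorem}

Letting $\delta'$ approach $\delta/2$ shows that the factor $1/2$ in
Theorem~\ref{t:main}(c) cannot be raised, and that the factor $9/2$ in
Theorem~\ref{t:main}(a) cannot be lowered below $4$.

\begin{proof}
Put $c_L=(1-\delta)^2$ and $h_L=\delta'/(1-\delta')$. Then
$\delta/(2-\delta)<h_L<1$, so $(1-c_L)h_L>\delta^2$. We can therefore
fix $r_L\in(0,h_L)$ with $r_L-c_Lh_L>\delta^2$.

\emph{The rule.} Call a key \emph{large} if its hash rate is $h_L$, and
\emph{small} if its hash rate is $h_S$, a number specified below.
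Suppose there are $S\ge1$ small keys. If there is exactly one large
key, each small key receives
\[
\min\Bigl\{\frac{1-r_L}{n-1},\ \frac1S\Bigr\}
\]
and the large key receives the rest. Otherwise the small keys split the
reward equally. If there is no small key, the large keys split the
reward equally, and if there is no large key either, all keys do.

In the intended equilibrium, a low-cost miner submits one large key and
a high-cost miner submits one small key. Against such rivals, keys of
any other size earn nothing and change nothing, so we ignore them. Let
$\varphi(j)$ be the expected reward per key of a miner who submits
$j\ge1$ small keys and no large key. This is nonincreasing in $j$, and
it does not depend on the value of $h_S$. We set $h_S=\varphi(1)$.

Let $G$ now denote the event that none of a given miner's rivals has
low cost, so $\Pr[G]\ge1-n^{-1/2}$. We have $h_S\ge\Pr[G]/n$, and the
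budget gives $(n-n^{-1/2})h_S\le1$. Hence $nh_S\to1$, and $h_S<h_L$ for
large $n$. By \eqref{e:max}, for $c\in\{c_L,1\}$,
\begin{equation}\label{e:small}
\sup_{j\ge0}\ \Bigl(\frac{j}{n-1+j}-c\,j\,h_S\Bigr)\le(1-\sqrt c)^2+o(1).
\end{equation}

\emph{Incentives.} Consider an action with $j$ small keys and $\ell$
large keys. On $G$, its reward is $j/(n-1+j)$ if $\ell\ne1$, and
$\max\{r_L,\,j/(n-1+j)\}$ if $\ell=1$. The complement of $G$
contributes at most $n^{-1/2}$ to its expected reward.

A high-cost miner with $\ell=0$ and $j\ge1$ earns
$j(\varphi(j)-h_S)\le0$, with equality at $j=1$. With $\ell\ge1$ it
earns at most $r_L-h_L+o(1)<0$, by \eqref{e:small}. So its intended
action is a best response.

A low-cost miner earns at least $\Pr[G]\,r_L-c_Lh_L$ from its intended
action. For large $n$ this exceeds $\delta^2$ by a constant. By
\eqref{e:small}, every action whose reward on $G$ is $j/(n-1+j)$ earns
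at most $\delta^2+o(1)$. The remaining alternatives have $\ell=1$,
$j\ge1$, and reward $r_L$ on $G$. Off $G$ there are then at least two
large keys, and the reward is at most $j/(S'+1)$, where $S'$ is the
number of high-cost rivals. Now
\[
\E\Bigl[\frac{\mathbf 1\{\text{not }G\}}{S'+1}\Bigr]
\le\frac2n\cdot n^{-1/2}+\Pr[S'+1<n/2]
\le2n^{-3/2}+2^nn^{-3n/4}=o(1/n).
\]
So the $j$ extra keys gain less than their cost $jc_Lh_S$, and the
intended strategy is an equilibrium.

\emph{Shares.} A low-cost miner's share tends in probability to
$h_L/(h_L+1)=\delta'$. A high-cost miner's share is always at most
$1/n$. The expected number of low-cost miners is $n^{-1/2}$, so
$\kappa\sim(\delta')^2n^{-1/2}$.

For the proportional rule, $\tot z=1$ forces $0<z(1)\le1/(n-1)$. Hence
$P\to1$ and $\kappa^*\to0$. Theorems~\ref{t:prop} and~\ref{t:all}(d)
show that $H\to1$ in probability. Since $\E[h_1/H]=1/n$, also $H'\to1$
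in probability. So $s(h)\to h/(h+1)$, uniformly on $[0,1/c_L]$. The
best response at cost $c_L$ therefore tends to the unique maximizer of
$h/(h+1)-c_Lh$, and $s_{\prop}(c_L)\to1-\sqrt{c_L}=\delta$. Finally,
$\kappa_{\prop}\ge n^{-1/2}s_{\prop}(c_L)^2$ by Jensen's inequality.
\end{proof}

We do not know the best factor in Theorem~\ref{t:main}(a). It tends to
$4$ as the costs come closer together. To see this, suppose that
$c_{\max}\le(1+\xi)c_{\min}$ with $\xi\le1$. On $[c_{\min},c_{\max}]$
we have $z(c)\le\xi/2+z(c_{\max})$ and $z(c_{\max})\le1/n\le\kappa$. So
\eqref{e:PQ} gives $w\le\xi/2+O(\eta)$ there. Since $y\le u+2u^2$,
\[
y(2w-w^2)\le2uw+4wu^2\le\tfrac12w^2+(2+4w)u^2.
\]
Using this bound in \eqref{e:key} replaces $9/2$ by $4+4\xi$.
Theorem~\ref{t:tight} with small $\delta$ shows that the factor is
still at least~$4$.

\subsection{Weak Budget-Balance}\label{ss:weak}

A rule that can withhold rewards is able to punish everyone when there
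are too many keys. It then has no need to identify the impostor. Kiffer
and Rajaraman~\cite{KR} proposed rewards that fall as the total hash
rate grows, with the aim of decentralizing mining. The next example is
an extreme form of that idea.

\begin{example}[Collective punishment]\label{ex:burn}
Let $\varepsilon\in(0,1)$, and let all costs lie in $[1-\varepsilon,1]$.
Call a key valid if its hash rate is $1/n$. The valid keys split a
reward of $1$ equally if there are at most $n$ of them, and a reward of
$1-\varepsilon$ otherwise. (If no key is valid, all keys split the
reward.) One valid key per miner is an equilibrium, because a miner
with several valid keys receives less than $(1-\varepsilon)/n$ for
each. Thus $\kappa=1/n$.

Now let the cost be $1-\varepsilon$ with probability
$1/(\varepsilon n)$, and $1$ otherwise. If $P\ge1$ then
$z(1-\varepsilon)\ge\varepsilon/2$, and if $P<1$ then
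$z(1-\varepsilon)=\varepsilon$. So $\kappa^*\ge\varepsilon/4$, and
Theorem~\ref{t:all}(a) applied to the proportional rule gives
$\kappa_{\prop}=\Omega(\varepsilon)$. Letting $n\to\infty$ shows that
the term $O(\varepsilon)$ in Theorem~\ref{t:main}(a) has the right
order.
\end{example}

What helps here is that the payout \emph{falls} when keys are added.
Call a rule \emph{monotone} if adding keys to a configuration never
lowers the total payout. Strongly budget-balanced rules are monotone.
So are the generalized proportional rules of~\cite{CPR}, which scale
the proportional rule by a nondecreasing function of the total hash
rate.

\begin{theorem}[Monotone Rules]\label{t:mono}
Consider an equilibrium of a symmetric, weakly budget-balanced,
monotone allocation rule, and let $R>0$ be its expected total payout.
Then $N=O(N_{\prop}/R)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:prop}, it suffices to show that
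$\kappa^*=O(\kappa/R)$. We may assume that $\kappa/R$ is sufficiently
small. Then Lemma~\ref{l:shares} applies and $\beta\le30\kappa\le R/4$.
Put $\rho=(R-\beta)/(1-\beta)$, so that $\rho\ge R/2$ and
$0\le R-\rho\le\beta$.

We repeat Steps 1 and 2 of the proof of Theorem~\ref{t:all} with this
$\rho$. By monotonicity, the expected payout to $n-1+k$ independent
actions from $\nu$ is at least the expected payout to $n$ of them. The
latter is the expected equilibrium payout conditioned on
$h_1,\dots,h_n\le T$, which is at least
$(R-\beta)/\gamma^n=(1-\beta)\rho/\gamma^n$. This replaces
\eqref{e:payout}, so \eqref{e:dev} and \eqref{e:low} hold as before. In
\eqref{e:up} we use $\tot r=R$ in place of $\tot r\le1$. Then
\eqref{e:final} becomes
\[
\Bigl(\frac23-\beta\Bigr)\tot{w^2}\le3\tot{u^2}+\frac{R-\rho}{\rho}
=O(\kappa/R).
\]
Since $\kappa^*\le\tot{w^2}$ and $\beta\le1/4$, the theorem follows.
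\end{proof}

\subsection{The Case of Asymmetric Equilibria}\label{ss:asym}

Symmetry of the equilibrium expresses the assumption that miners have
no agreed names or roles before they arrive. If they do, the rule can
use those names as identities.

\begin{example}[Reserved seats]\label{ex:seats}
Let $n\ge4$, and let all costs lie in $[2/3,1]$. Call a key valid if
its hash rate is $1/n$ and its message is a seat number in
$\{1,\dots,n\}$. The reward is split equally among the seats claimed by
valid keys, and each seat's part is split equally among the valid keys
that claim it. (If no key is valid, all keys split the reward.) This
rule is symmetric and strongly budget-balanced.

Suppose that miner $i$ submits one valid key for seat $i$. That key
earns $1/n$, which covers its cost, and further keys for the same seat
add nothing. A key for another miner's seat earns at most
$1/(2(n-1))\le2/(3n)$, which is at most its cost. So this is an
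asymmetric Bayes--Nash equilibrium with $N=n$. For uniform costs, the
calculation in Example~\ref{ex:unif} shows that every symmetric
equilibrium of the same rule has $N=O(\sqrt n)$.
\end{example}

\end{document}
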